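# Lower Bounds on the Measurements and Iterations of Iterative Support Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative support detection method (ISD) of Wang and Yin alternates between solving $\min\{\sum_{i\notin I}|x_i| : Ax=b\}$ and choosing a new index set $I$. We prove two limits that a better detection rule cannot overcome. Both assume that the subproblems return exact basic solutions and that each new $I$ is chosen among the indices that are currently nonzero or currently detected. Every thresholding rule qualifies, and the rule may even know the signal.

First, for $2\le k\le n$, recovering all $k$-sparse signals in $\mathbb{R}^n$ that decay at a fixed geometric rate takes $\Theta(k\log n/\log k)$ measurements. The lower bound holds for every matrix and any number of iterations, and thresholding attains it.

Second, we construct $m\times n$ matrices with $n\le 2m$, and fast decaying 3-sparse signals, that the "first significant jump" rule recovers but that no rule of the above kind recovers in fewer than $2^{\Omega(m)}$ iterations. The truncated null space constants of these matrices are arbitrarily close to 1, the value below which one iteration suffices. The same construction gives exponentially long cycles and shows that deciding whether ISD succeeds is PSPACE-hard.

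**Key words.** compressed sensing, iterative support detection, truncated null space property, lower bounds.

**AMS subject classifications.** 94A12, 90C05, 68Q17.

# 1 Introduction and Contributions

Let $\bar x\in\mathbb{R}^n$ have at most $k$ nonzeros, and let $b=A\bar x\in\mathbb{R}^m$. With a suitable matrix, $2k$ measurements determine every such signal. Basis pursuit (BP), which minimizes $\|x\|_1$ subject to $Ax=b$, needs order $k\log(en/k)$ measurements for the same task when $k\ge2$, whatever the matrix [2, 3]. To narrow this gap, Wang and Yin [1] proposed solving a sequence of problems

$$(\text{Truncated BP})\qquad \min_x\ \|x_T\|_1\quad\text{s.t.}\quad Ax=b,\qquad T=I^C, \tag{1}$$

in which each set $I$ is read from the preceding solution. Indices may leave $I$ as well as enter it.

Their experiments show large savings on fast decaying signals within a few iterations. Their theory, based on a truncated null space property ($t$-NSP), treats one subproblem or one step at a time. They leave global convergence open and propose better detection rules as the main direction for improvement. We ask how much such rules can achieve.

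Some restriction is needed, since a rule could otherwise output $\operatorname{supp}(\bar x)$. We require only that a newly detected index be nonzero in the current solution, and that (1) return an exact basic solution. Under these conventions we prove the following.

1. **Measurements.** Fix $\rho\in(0,1)$. The least number of measurements with which ISD can recover all $k$-sparse signals that decay with ratio $\rho$ is $\Theta(k\log n/\log k)$ (Theorem 3.3). For $n\ge k^2$, the best possible gain over BP on this class is therefore a factor of order $\log k$.

2. **Iterations.** There are instances with three nonzeros and $t$-NSP constant at most $1+\varepsilon$ on which ISD succeeds, but every rule needs exponentially many iterations (Theorem 4.1 and Corollary 5.1). The rule recommended in [1] is within a factor of two of the best rule on these instances. Rules that never remove an index fail on them.

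3. **Global convergence.** On other such instances, the recommended rule cycles with exponential period. It is PSPACE-hard to distinguish the instances on which this rule succeeds from those on which every rule fails.

The closest positive results that we know are the following. Khajehnejad, Xu, Avestimehr and Hassibi [4] show that two-step reweighting improves the weak threshold of BP for Gaussian matrices and suitable amplitude distributions. Fan, Wang and Huang [5] prove convergence of the objective values for a penalized, jointly sparse version of ISD, assuming that the threshold is eventually frozen. Our cycles are driven by a threshold that keeps moving. Davenport and Wakin [6] use geometric decay to identify entries one at a time with orthogonal matching pursuit, and our upper bound uses the same idea.

On the negative side, our measurement bound adapts the volume argument of [2, 3] from one linear program to arbitrarily many adaptive ones. Failure examples are known for reweighted least squares [7], and the Lasso path can be exponentially long [8]. Particular pivoting rules for the simplex method lead to PSPACE-complete problems [9, 10]. Each of those constructions concerns a specified trajectory, whereas our iteration bound covers all detection rules on a single instance.

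Section 2 fixes the framework, and Section 3 treats measurements. Section 4 constructs the hard instances and bounds all runs on them. Section 5 follows the recommended rule on these instances, and Section 6 discusses what remains open.

# 2 Algorithmic Framework

A *run* of ISD on $(A,b)$ is any sequence produced as follows.

1. Set $I^{(0)}=\emptyset$.
2. For $s=0,1,2,\dots$:
   - (a) take a *basic* minimizer $x^{(s)}$ of (1) with $I=I^{(s)}$, meaning that the columns indexed by $I^{(s)}\cup\operatorname{supp}(x^{(s)})$ are linearly independent;
   - (b) choose any $I^{(s+1)}\subseteq I^{(s)}\cup\operatorname{supp}(x^{(s)})$.

The run *recovers* $\bar x$ if $x^{(s)}=\bar x$ for some $s$. It is *nested* if $I^{(s)}\subseteq I^{(s+1)}$ for all $s$. The choices may depend on $A$, $\bar x$ and the entire history.

Step (a) is always possible. By induction, the columns in $I^{(s)}$ are independent. Modulo their span, (1) is an ordinary BP problem, which has a minimizer supported on independent columns. In particular, a unique minimizer is basic.

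Step (b) includes every rule $I^{(s+1)}=\{i:|x_i^{(s)}|>\epsilon^{(s)}\}$ with $\epsilon^{(s)}\ge0$, and hence all three rules of [1]. The recommended one sorts the magnitudes of $x^{(s)}$ in increasing order, finds the first gap exceeding

$$\tau^{(s)}=\mu_s\|x^{(s)}\|_\infty/m,$$

and detects everything above that gap. We call this algorithm *threshold–ISD*. We fix a rational $\mu\in[1/20,1]$ and allow any sequence $\mu_s\in[\mu,8\mu]$, which covers the schedules in [1, Section 4.1].

Following [1], $A$ satisfies $t$-NSP$(t,L,\gamma)$ if

$$\|\eta_S\|_1\le\gamma\|\eta_{T\setminus S}\|_1$$

whenever $A\eta=0$, $S\subseteq T$, $|T|=t$ and $|S|\le L$. If $L\le t$ and $\gamma<1$, then BP already recovers every $L$-sparse signal.

**A demo.** In our instances, blocks $C_0,C_1,\dots$ of false nonzeros encode the successive states of a computation. Other false nonzeros form a ladder of closely spaced magnitudes, inside which no significant jump occurs. Threshold–ISD alternates between the two rows below. The magnitudes are approximate and are derived in Section 5.

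| Blocks detected | Top of ladder | Entries of $C_p$ | Entries of $C_{p+1}$ | Blocks detected next |
|---|---|---|---|---|
| $C_p$ | 50 | 80 | 80 | $C_p,\ C_{p+1}$ |
| $C_p,\ C_{p+1}$ | 100 | 100 | 120 | $C_{p+1}$ |

Two iterations thus perform one step of the computation. The main task is to show that no other choice of index sets can skip a step.

# 3 The Number of Measurements for Fast Decaying Signals

Let $\mathcal F(k,\rho)$ be the set of $k$-sparse vectors in $\mathbb{R}^n$ whose magnitudes, sorted in decreasing order, satisfy $|x|_{(i+1)}\le\rho|x|_{(i)}$. Logarithms are natural.

## 3.1 A Necessary Condition

On the range of $A$, define the norm $\|v\|_A=\min\{\|z\|_1:Az=v\}$.

**Lemma 3.1.** *Suppose that every nonzero $\sigma\in\{0,\pm1\}^n$ with at most $k$ nonzeros is the sign vector of a signal recovered by some run. Then $m\ge k$ and*

$$\binom{n}{\lfloor k/2\rfloor}\le(k+1)^m. \tag{2}$$

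*Proof.* A recovered signal is supported on independent columns, so $m\ge k$.

Let $\bar x$ have sign vector $\sigma$ and support $S$, and let $s$ be the first iteration with $x^{(s)}=\bar x$. We claim that $S\not\subseteq I^{(s)}$. Otherwise $s\ge1$, and both $\bar x$ and $x^{(s-1)}$ are supported on the independent set $I^{(s-1)}\cup\operatorname{supp}(x^{(s-1)})$. This forces $x^{(s-1)}=\bar x$, a contradiction.

Optimality of $\bar x$ gives a vector $y$ with $\|A^\top y\|_\infty\le1$ such that $A^\top y$ vanishes on $I^{(s)}$ and equals $\sigma$ on $S\setminus I^{(s)}$. Hence

$$\|A\sigma\|_A\ge\langle y,A\sigma\rangle=|S\setminus I^{(s)}|\ge1. \tag{3}$$

Put $j=\lfloor k/2\rfloor$. The points $A\mathbf 1_U$ with $|U|=j$ have norm at most $j$, and their mutual distances are at least 1 by (3). The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $j+1/2$. Comparing volumes gives $\binom nj\le(2j+1)^m$. □

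## 3.2 A Matching Guarantee

Let $\sigma_K(\eta)_1$ be the $\ell_1$ norm of $\eta$ after its $K$ largest entries in magnitude are removed.

**Lemma 3.2.** *Let $K\ge55$, $n\ge2K$ and $m\ge48K\log n/\log K$, and let $A$ be standard Gaussian. With probability at least $1-2n^{-K}$, every null vector of $A$ satisfies*

$$\|\eta\|_\infty\le\gamma_K\,\sigma_K(\eta)_1,\qquad \gamma_K=K^{-1/4}\sqrt{2\log K}.$$

*Proof.* The squared distance from one column to the span of $2K-1$ others is $\chi^2_\nu$ with $\nu=m-2K+1\ge m/2$. Chernoff's bound gives

$$\Pr(\chi^2_\nu\le K^{-1/2}\nu)\le(eK^{-1/2})^{\nu/2}\le K^{-m/16}\le n^{-3K}.$$

There are at most $n^{2K}$ such distances. So, except with probability $n^{-K}$, all of them are at least $K^{-1/4}\sqrt{m/2}$.

An $m\times K$ Gaussian matrix has norm above $\sqrt m+\sqrt K+u$ with probability at most $e^{-u^2/2}$ [11]. Take $u=2\sqrt{K\log n}$. Except with probability $n^{-K}$, every submatrix with $K$ columns then has norm at most $\sqrt{m\log K}$.

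As in [12], split the indices of a null vector into blocks $S_0,S_1,\dots$ of size $K$, in order of decreasing magnitude. Then

$$K^{-1/4}\sqrt{m/2}\,\|\eta\|_\infty\le\|A\eta_{S_0\cup S_1}\|_2\le\sqrt{m\log K}\sum_{j\ge2}\|\eta_{S_j}\|_2\le\sqrt{m\log K}\,\frac{\sigma_K(\eta)_1}{\sqrt K}.\qquad\square$$

Together the two lemmas determine the measurement requirement.

**Theorem 3.3.** *Let $0<\rho<1$ and $2\le k\le n$. Let $m^*$ be the least number of rows of a matrix for which every signal in $\mathcal F(k,\rho)$ is recovered by some run. Then*

$$\frac{k\log n}{12\log k}\le m^*\le C_\rho\frac{k\log n}{\log k},$$

*where $C_\rho$ depends only on $\rho$. The upper bound is attained, with at most $k$ subproblems, by letting $I^{(s+1)}$ index the $s+1$ largest magnitudes of $x^{(s)}$.*

*Proof.* Every sign vector with at most $k$ nonzeros occurs in $\mathcal F(k,\rho)$, so Lemma 3.1 applies. If $n<k^2$, the lower bound follows from $m\ge k$. Otherwise it follows from (2), because $\log\binom n{\lfloor k/2\rfloor}\ge\frac k6\log n$ and $\log(k+1)\le2\log k$.

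For the upper bound, choose $K_\rho\ge55$ so that $\gamma_K\le(1-\rho)^2/4$ for all $K\ge K_\rho$, and put $K=\max(k,K_\rho)$. If $n<2K$, use the identity matrix. Otherwise use a matrix from Lemma 3.2.

Number the entries of $\bar x$ by decreasing magnitude, and let $S=\operatorname{supp}(\bar x)$. Suppose that $I^{(s)}=\{1,\dots,s\}$ with $s<|S|$. Put $\eta=x^{(s)}-\bar x$ and

$$R=\sum_{i>s+1}|\bar x_i|\le\frac{\rho}{1-\rho}|\bar x_{s+1}|.$$

Optimality of $x^{(s)}$ gives

$$\sigma_K(\eta)_1\le\|\eta_{S^C}\|_1\le|\bar x_{s+1}|-|x^{(s)}_{s+1}|+R\le\|\eta\|_\infty+R.$$

Therefore

$$\|\eta\|_\infty\le\frac{\gamma_KR}{1-\gamma_K}<\frac{1-\rho}2|\bar x_{s+1}|.$$

It follows that $I^{(s+1)}=\{1,\dots,s+1\}$. When $s=|S|-1$, we have $R=0$ and so $\eta=0$. □

The argument also clarifies [1, Lemma 3.1]. That lemma is worded in terms of the $t$-NSP, which concerns all sets $T$, while its proof fixes $T$. Read uniformly, it would give $t$-NSP$(n-k+1,1,\gamma)$ with $\gamma<1$ from $k+O(\log n)$ rows. By [1, Theorem 3.1], this property makes each sign vector in Lemma 3.1 a minimizer of (1) for a set $I$ that omits one index of its support. Then (3) and (2) follow. The uniform reading thus fails for every matrix once $k$ and $\log n/\log k$ are large. The version for a fixed $T$ is unaffected.

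# 4 Iterative Behavior under Arbitrary Detection Rules

## 4.1 The Simulation Theorem

A *cellular automaton* consists of a finite alphabet $\Sigma$, a map $f:\Sigma^3\to\Sigma$ and a target symbol $\#\in\Sigma$. On the ring $\mathbb Z_N$, with $N\ge3$, it evolves by

$$u_{p+1}(j)=f\big(u_p(j-1),u_p(j),u_p(j+1)\big).$$

We assume $u_0(0)\ne\#$. Let $D$ be the least multiple of 3 with $u_D(0)=\#$, and let $D=\infty$ if there is none.

**Theorem 4.1.** *Fix an automaton, a rational $\rho\in(0,1/10]$, and integers $L\ge3$ and $d\ge0$. There is a constant $C$ with the following property. Given $u_0\in\Sigma^N$ and $m\ge CN$, one can construct in time polynomial in $m$ a rational $m\times n$ matrix $A$ with $m<n\le2m$, and a signal $\bar x$ with three nonzeros in the ratio $1:\rho:\rho^2$, such that:*

*(a) $A$ satisfies $t$-NSP$(n-d,L,1+2\rho)$, and $\bar x$ is the unique sparsest solution of $Ax=A\bar x$.*

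*(b) In every run, $x^{(s)}$ vanishes at the index of the second largest entry of $\bar x$ for all $s\le D+1$. In every nested run this holds for all $s$.*

*(c) Every subproblem of threshold–ISD has a unique minimizer. If $D<\infty$, its iterates equal $\bar x$ exactly when $s\ge2D+1$. If $D=\infty$, its index sets are eventually periodic, with least period at least twice the eventual period of $(u_p)$.*

Parts (a) and (b) are proved in this section, and part (c) in Section 5.

## 4.2 The Construction

We borrow three devices: rules with required and forbidden sets, as in reaction systems [13]; a ring of three registers with a handshake, as in asynchronous circuits [14]; and the linear programming form of a Bellman equation [15].

**Cells.** Let $q\ge7$ be an integer that depends only on $\rho,L,d$ and is chosen in Subsection 4.5. Put $\theta=1/(2q)$ and $J=q|\Sigma|N$. There are three kinds of *cells* $v$, each with a demand $w_v$.

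- The *registers* are $V_i=\{i\}\times\mathbb Z_N\times\Sigma$ for $i\in\mathbb Z_3$. Their union is $V$, and their cells have demand $80q$.
- The *goal cell* $g$ has demand $80q$.
- For each $\ell=1,\dots,100$, there are $J$ *ladder cells* with demand $\ell q$.

The state $u_p$ is encoded by

$$C_p=\{(p\bmod3,\ j,\ u_p(j)):j\in\mathbb Z_N\}\subseteq V_p,$$

where register indices are always read modulo 3. Set

$$W=\sum_vw_v,\qquad H=2m/\mu,\qquad\beta=\rho H,\qquad\alpha=\rho^2H,\qquad M=\beta+3W.$$

Since $W=O(N)$, we may take $C$ so large that

$$\alpha\theta\ge12W,\qquad m\ge100q,\qquad m\ge|V|+7. \tag{4}$$

These bounds also give $M\le5m$.

**Rules.** Let $y=(\lambda,h)$ have one coordinate $\lambda$ and one coordinate $h_v$ for each cell. A *rule* $r$ belongs to a cell, called its *head*, and carries a linear form $\psi_r(y)$.

A *logic rule* has a required set $P\subseteq V$, a forbidden set $Q\subseteq V$, and the form

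$$\psi_r(y)=m^{-3}\Big(\frac\theta4\lambda+\sum_{v\in P}(h_v-\lambda)-\sum_{v\in Q}h_v\Big). \tag{5}$$

The logic rules are listed below, for all $i\in\mathbb Z_3$, $j\in\mathbb Z_N$ and $a,a',a''\in\Sigma$.

| Rule | Head | $P$ | $Q$ |
|---|---|---|---|
| start | $(0,j,u_0(j))$ | $\emptyset$ | $V$ |
| step | $(i+1,j,f(a,a',a''))$ | $\{(i,j-1,a),(i,j,a'),(i,j+1,a'')\}$ | $V_{i+2}$ |
| goal, written $\star$ | $g$ | $\{(0,0,\#)\}$ | $\emptyset$ |

Each ladder cell is the head of three *ladder rules*, one for each $i\in\mathbb Z_3$, with

$$\psi_r(y)=\kappa\Big(\sum_{v\in V_i}h_v+2\sum_{v\in V_{i+1}}h_v-\frac52N\lambda\Big),\qquad\kappa=\frac2{505J}. \tag{6}$$

The ladder demands sum to $5050Jq=20q/\kappa$. The coefficients of (5) have $\ell_1$ norm at most $\delta:=m^{-2}$. Those of every form, including (6), have $\ell_1$ norm at most $\theta/16$.

**The reduced system.** We specify columns $a_c$ and a right-hand side $b^\circ$ by their inner products with $y$. Let

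$$\langle b^\circ,y\rangle=M\lambda-\sum_vw_vh_v.$$

| Column $c$ | $\langle a_c,y\rangle$ | Copies |
|---|---|---|
| anchor, written $0$ | $\lambda$ | $\lceil m/2\rceil$ |
| idle column of cell $v$ | $\lambda-(1+\theta)h_v$ | $2q$ |
| rule $r$ with head $v$ | $\lambda-h_v+\psi_r(y)$ | $q$, except one for $\star$ |
| exit, written $e$ | $\langle b^\circ-\alpha a_\star,y\rangle/\beta$ | one |

The columns *of a cell* are its idle column and the rules with that head.

**The full system.** Each copy is an unknown, and $z_c$ denotes the sum of the copies of $c$. The system $Ax=b$ consists of:

- the equations $\sum_cz_ca_c=b^\circ$;
- equations making consecutive copies of each column equal;
- an equation $x_{\rm top}=H$ in one further unknown;
- padding equations $x_j=0$, each in a new unknown, which bring the number of rows to $m$.

Before padding there are $m/2+O(N)$ rows and columns, which is at most $3m/4$ for large $C$. There are more columns than rows, so $m<n\le2m$. The signal $\bar x$ has $x_{\rm top}=H$, $z_e=\beta$, $z_\star=\alpha$ and no other nonzeros.

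Given $I$, let $\omega_c$ be the fraction of the copies of $c$ that lie outside $I$. Problem (1) and its dual reduce to

$$\min\Big\{\sum_c\omega_c|z_c|:\sum_cz_ca_c=b^\circ\Big\},\qquad\max\big\{\langle b^\circ,y\rangle:|\langle a_c,y\rangle|\le\omega_c\text{ for all }c\big\}. \tag{7}$$

A column is *held* if $\omega_c<1$. The set $I$ is *regular* if it contains neither the exit nor a padding index, and each cell has at most one held column. A regular set may contain only some of the copies of a column, and any number of copies of the anchor.

## 4.3 The Solution of One Subproblem

Fix a regular $I$ and set $\lambda=\omega_0$. Give each column of a cell the *bid*

$$B_c=\frac{\lambda-\omega_c}{1+\theta}\quad\text{if $c$ is idle},\qquad B_c=\lambda-\omega_c+\psi_c(\lambda,h)\quad\text{if $c$ is a rule}.$$

If $\|h\|_\infty\le2$, then $|\psi_c|\le\theta/8$ and all bids lie in $[\lambda-1-\theta/8,\ \lambda+\theta/8]$. The right-hand side of

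$$h_v=\max\{B_c:c\text{ is a column of }v\}$$

is therefore a contraction of this cube in the maximum norm. From now on, $h$ is its fixed point and $y=(\lambda,h)$. A column that attains the maximum in its cell is a *winner*.

Define the *load* $Z_v$ of a cell as $1+\theta$ times the coefficient of its idle column, plus the coefficients of its rules. Comparing coefficients of $h_v$ in the reduced system, with $z_e=0$, gives

$$Z_v=w_v+\sum_r\psi_{r,v}z_r, \tag{8}$$

where $\psi_{r,v}$ is the coefficient of $h_v$ in $\psi_r$. Let $\Lambda_v$ be the part of this sum that comes from ladder rules.

**Lemma 4.2.** *Let $I$ be regular, and omit the exit column from (7).*

*(i) A held column of a cell is the only winner of that cell.*

*(ii) The anchor and any one column from each cell form a basis.*

*(iii) The vector $y$ is dual optimal. Every minimizer is supported on the anchor and the winners, and satisfies $0<z_0\le M$ and*

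$$Z_v=w_v\quad(v\notin V),\qquad|Z_v-80q-\Lambda_v|\le q/10,\quad0\le\Lambda_v\le40q\quad(v\in V). \tag{9}$$

*In particular, a minimizer supported on independent columns uses the anchor and exactly one winner from each cell.*

*Proof.* (i) An unheld rule bids at most $\lambda-1+\theta/8$, and an unheld idle column bids at most $\lambda-1+\theta$. A held rule has $\omega_c\le1-2\theta$, so it bids at least $\lambda-1+15\theta/8$. A held idle column has $\omega_c\le1-\theta$, so it bids at least $\lambda-1+\theta/2$. In either case the held column beats all its competitors.

(ii) The forms $\psi_r$ involve only $\lambda$ and register coordinates. With one column per cell, (8) thus determines the unknowns outside $V$ directly. On $V$ the system is strictly diagonally dominant, because logic rules have $|\psi_{r,v}|\le m^{-3}$ and $|V|<m$. The equation for $\lambda$ then determines $z_0$.

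(iii) The anchor and the winners satisfy $\langle a_c,y\rangle=\omega_c$. Every other column has $\omega_c=1$ by (i), and the range of the bids gives

$$-1<1-(1+\theta)(1+\theta/4)\le\langle a_c,y\rangle<1.$$

So $y$ is dual feasible.

Call a feasible $z$ *tidy* if, in each cell, either all coefficients are nonnegative or at most one is nonzero. In that case the absolute values of the coefficients in cell $v$ sum to at most $|Z_v|$. We prove the stated bounds for every tidy $z$.

Equation (8) gives $Z_v=w_v$ outside $V$. The ladder coefficients are therefore nonnegative and sum to at most $20q/\kappa$, so $0\le\Lambda_v\le40q$. Let $Z^*=\max_{v\in V\cup\{g\}}|Z_v|$. The logic rules contribute at most $m^{-2}Z^*$ in absolute value to (8). Hence $Z^*\le120q+m^{-2}Z^*$, which gives $Z^*\le121q$ and then (9).

All loads, and thus all coefficients in cells, are now nonnegative, and these coefficients sum to at most $121W/80$. The equation for $\lambda$ gives $M-2W\le z_0\le M$.

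Choose one winner in each cell. The solution given by (ii) is tidy, hence nonnegative, and its cost is $\langle b^\circ,y\rangle$. So $y$ is optimal. By complementary slackness, every minimizer is supported on the anchor and the winners, and is nonnegative wherever $\omega_c>0$. A winner with $\omega_c=0$ is the only winner of its cell. Thus every minimizer is tidy.

Finally, the support of a minimizer contains the anchor and meets every cell. The reduced system has one more row than there are cells, so an independent support can contain nothing else. □

We now restore the exit column.

**Lemma 4.3.** *Let $I$ be regular.*

*(i) If $\star$ is not held, every minimizer of (7) has $z_e=0$ and is described by Lemma 4.2.*

*(ii) If $\star$ is held and the anchor is not, then $\bar x$ is the unique minimizer of (1).*

*Proof.* We have $|\langle b^\circ,y\rangle-M\lambda|\le2W$.

(i) Both bids in the goal cell are at most $\lambda/(1+\theta)$. Hence $\frac45\lambda\theta-\frac\theta8\le\langle a_\star,y\rangle\le1$. Using $0\le\lambda\le1$ and (4), we obtain

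$$-\beta<-2W-\alpha\le\beta\langle a_e,y\rangle\le\lambda\Big(M-\frac45\alpha\theta\Big)+2W+\frac{\alpha\theta}8\le\beta+5W-\frac{\alpha\theta}2<\beta.$$

The additional dual constraint is strictly satisfied, and the claim follows.

(ii) Now $\lambda=1$, $\langle a_\star,y\rangle=0$ and $\langle b^\circ,y\rangle>\beta$. Put $y'=\beta y/\langle b^\circ,y\rangle$. This vector is dual feasible, and its value $\beta$ equals the cost of $\bar x$ in (7). It has $\langle a_e,y'\rangle=1$, and every other constraint with $\omega_c>0$ is strict. Hence every minimizer has $z_e=\beta$ and otherwise uses only columns of weight zero. These columns are independent by Lemma 4.2(ii), so the minimizer is unique. □

Let $X\subseteq V$ be the set of register cells that have a held rule. A logic rule is *enabled* if $P\subseteq X$ and $Q\cap X=\emptyset$. The next lemma shows that the logic cannot be bypassed by holding the anchor, idle columns, ladder columns or fractions of columns.

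**Lemma 4.4.** *For regular $I$, every unheld logic rule that wins is enabled.*

*Proof.* The idle column of the cell bids at least $(\lambda-1)/(1+\theta)$. So an unheld winner $r$ satisfies

$$2\delta\ge\psi_r(y)\ge\frac{(1-\lambda)\theta}{1+\theta}.$$

If $\lambda<1$, then $1-\lambda\ge1/m$, which contradicts (4). Thus $\lambda=1$ and $\psi_r(y)\ge0$.

For $v\in V$, the bids now give $0\le h_v\le1+2\delta$. They also give $h_v\ge2\theta-2\delta\ge4\theta/5$ if $v\in X$, and $h_v\le1/(1+\theta)\le1-4\theta/5$ if $v\notin X$. If $r$ were not enabled, (5) would give

$$m^3\psi_r(y)\le\theta/4+6\delta-4\theta/5<0.\qquad\square$$

## 4.4 The Lower Bound for Every Run

*Proof of Theorem 4.1(b).* Suppose that $I^{(s)}$ is regular and does not hold $\star$. The reduced columns used by $x^{(s)}$ are independent, since a dependence among them would lift to a null vector of $A$ supported in $\operatorname{supp}(x^{(s)})$. By Lemmas 4.2 and 4.3, $x^{(s)}$ avoids the exit and uses exactly one column per cell, namely the held column if there is one. Hence $I^{(s+1)}$ is regular.

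Let $X^{(s)}$ be the set $X$ associated with $I^{(s)}$. By Lemma 4.4, each element of $X^{(s+1)}\setminus X^{(s)}$ is the head of a rule enabled by $X^{(s)}$. This has two consequences.

- If $X^{(s)}=\emptyset$, only start rules are enabled, so $X^{(s+1)}\subseteq C_0$.
- If $X^{(s)}\subseteq C_p\cup C_{p+1}$ and $X^{(s)}$ meets $C_p$, then $X^{(s+1)}\subseteq C_p\cup C_{p+1}$.

To verify the second, note that the start rules are blocked. The step rules that read $V_{p+1}$ are also blocked, since their forbidden set is $V_p$. Those that read $V_{p+2}$ lack their required cells. An enabled step rule that reads $V_p$ has $P\subseteq C_p$, so its head lies in $C_{p+1}$.

Put $C_{-1}=\emptyset$. Induction now shows that, for $s\ge1$ and until $\star$ is held,

$$X^{(s)}\subseteq C_{p-1}\cup C_p\quad\text{for some }0\le p\le s-1.$$

Indeed, $p$ needs to increase only when $X^{(s)}$ is a nonempty subset of $C_p$, and it then increases by one.

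The column $\star$ can first enter $x^{(s)}$ only if $(0,0,\#)\in X^{(s)}$, which requires $s\ge D+1$. So $\star$ is not held for $s\le D+1$, and Lemma 4.3(i) gives $z_e=0$ at those iterations.

In a nested run, the first nonempty $X^{(s)}$ lies in $C_0$ and is never lost. All later sets therefore lie in $C_0\cup C_1$, and $\star$ is never enabled. □

## 4.5 The Truncated Null Space Property

*Proof of Theorem 4.1(a).* A null vector $\eta$ vanishes on the top and padding coordinates and is constant on the copies of each column. Let $z$ be its reduced vector, and put

$$R=\sum_{c\ne e,\star}|z_c|,\qquad z'=z_\star-\rho z_e.$$

The definition of the exit column gives

$$\frac{z_e}\beta b^\circ+z'a_\star+\sum_{c\ne e,\star}z_ca_c=0.$$

Let $o$ be the idle column of $g$. Comparing coefficients of $h_g$, and using $w_g/\beta\le\theta$, gives

$$|z'|\le\theta|z_e|+(1+\theta)|z_o|.$$

Next take the inner product with the vector that has $\lambda=h_g=1$ and all other coordinates zero. Since $M-w_g\ge\beta$, this gives

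$$|z_e|\le\theta|z'|+\theta|z_o|+(1+\theta)(R-|z_o|).$$

Adding the two inequalities and returning to $z_\star$, we obtain

$$|z_e|+|z_\star|\le(1+\rho)\frac{1+2\theta}{1-\theta}R.$$

The other entries of $\eta$ have total mass $R$, and each has magnitude at most $R/q$. So whenever $|S|\le L$ and $|T^C|=d$,

$$\|\eta_S\|_1\le\Big((1+\rho)\frac{1+2\theta}{1-\theta}+\frac Lq\Big)R,\qquad\|\eta_{T\setminus S}\|_1\ge\Big(1-\frac{L+d}q\Big)R.$$

The ratio of the two factors tends to $1+\rho$ as $q\to\infty$. Choose $q>L+d$ so that it is at most $1+2\rho$.

Every nonzero null vector has $R>0$, and hence at least $q\ge7$ nonzeros. Thus $\bar x$ is the unique sparsest solution. □

# 5 Threshold–ISD on the Constructed Instances

## 5.1 The First Significant Jump

*Proof of Theorem 4.1(c).* Suppose that $I$ consists of all copies of one rule in each cell of $X$, and possibly the top index. Suppose also that $X$ is $\emptyset$, $C_p$ or $C_p\cup C_{p+1}$. This holds at $s=0$, and we show that it persists until $\star$ is detected.

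Here $\lambda=1$, every idle column bids zero, and $|h_v-\mathbf 1_X(v)|\le2\delta$ on $V$. Each enabled rule satisfies

$$m^3\psi_r(y)\ge\theta/4-2\delta(|V|+3)>0.$$

At most one rule is enabled in each cell. By Lemmas 4.2(i) and 4.4, each cell of $V\cup\{g\}$ therefore has a unique winner. It is the held rule if there is one, otherwise the enabled rule if there is one, and otherwise the idle column.

The bracket in (6) differs by less than 1 from

$$|X\cap V_i|+2|X\cap V_{i+1}|-\tfrac52N. \tag{10}$$

As the two cases below show, the ladder cells also have unique winners. The minimizer is thus unique, and (9) gives its entries. The anchor entries are at most $M/\lceil m/2\rceil\le10$. The entry of $\star$ is $80q$ if $\star$ is enabled, and zero otherwise. The largest entry is $H$, so $2\le\tau^{(s)}\le16$.

*Case 1: $X=\emptyset$ or $X=C_p$.* Let $X'=C_0$ or $X'=C_{p+1}$, respectively. The register cells won by rules are those of $X\cup X'$. Expression (10) is at most $-N/2$ for every $i$, so all ladder cells are idle and $\Lambda_v=0$.

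The ladder entries are $\ell/(2+2\theta)$ for $\ell=1,\dots,100$. The anchor entries and all other idle entries lie below the top rung, which is at most 50. The rule entries of $X\cup X'$ lie within $0.1$ of 80. So the first gap exceeding $\tau^{(s)}$ is the one just above the ladder, and the next set is $X\cup X'$.

*Case 2: $X=C_p\cup C_{p+1}$.* No start or step rule with head outside $X$ is enabled. Expression (10) equals $N/2$ for $i\equiv p$ and is at most $-N/2$ otherwise. So the rule with $i\equiv p$ wins each ladder cell. Consequently $\Lambda_v$ equals $20q$ on $V_p$, $40q$ on $V_{p+1}$ and zero on $V_{p+2}$.

The ladder entries are now $1,2,\dots,100$, and all idle entries are below 61. The rule entries of $C_p$ lie within $0.1$ of 100, and those of $C_{p+1}$ lie within $0.1$ of 120. The first gap exceeding $\tau^{(s)}$ separates these two blocks, so the next set is $C_{p+1}$.

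In both cases $\star$ is detected exactly when it is enabled. Until then,

$$X^{(2p+1)}=C_p,\qquad X^{(2p+2)}=C_p\cup C_{p+1}. \tag{11}$$

If $D<\infty$, then $\star$ is first enabled at $s=2D$, and Lemma 4.3(ii) gives $x^{(2D+1)}=\bar x$. Since $\alpha>16$, the next index set is $\operatorname{supp}(\bar x)$. By part (a), $\bar x$ is then the only feasible point of cost zero, so the iteration stays there.

If $D=\infty$, then (11) holds forever. For $p\ge1$, the index sets in (11) are determined by $u_{p-1}$ and $p\bmod3$, so they are eventually periodic. Any period is even, because $|X^{(s)}|$ alternates, and half of it is an eventual period of $(u_p)$. □

## 5.2 Consequences for Global Convergence

**Corollary 5.1.** *Fix $\mu,\rho,L,d$ as above. Consider rational instances with $m<n\le2m$, a matrix satisfying $t$-NSP$(n-d,L,1+2\rho)$, and a signal with three nonzeros in the ratio $1:\rho:\rho^2$. There is $c>0$ such that:*

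*(i) For every large $m$, there is such an instance that threshold–ISD recovers, that no run recovers in fewer than $2^{cm}$ iterations, and that no nested run recovers.*

*(ii) For every large $m$, there is such an instance on which threshold–ISD enters a cycle of least period at least $2^{cm}$.*

*(iii) It is PSPACE-hard to distinguish the instances that threshold–ISD recovers from those that no run recovers. Deciding whether some run recovers a given rational instance is PSPACE-complete.*

*Proof.* A one-tape Turing machine confined to $N$ squares is a cellular automaton: each site stores its tape symbol and, if the head is present, the machine's state. We arrange that the machine, upon accepting, walks to square 0 and leaves the permanent symbol $\#$ there.

For (i), take $N=\lfloor m/C\rfloor$ and a machine that increments an $(N-2)$-bit counter and accepts on overflow. Then $2^{N-2}\le D<\infty$. For (ii), let the counter wrap around instead. For hardness in (iii), use a fixed machine that decides a PSPACE-complete language in polynomial space. Theorem 4.1 applies in each case.

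For membership in PSPACE, guess a run one step at a time, storing only the current index set and basic solution. Each step can be checked by linear programming. Savitch's theorem, NPSPACE = PSPACE, completes the proof. □

The exponent in (i) has the optimal order. A shortest successful run never repeats an index set, so it solves at most $2^n\le4^m$ subproblems. The $t$-NSP constant is also at the boundary: $\rho$ may be arbitrarily small, while any constant below 1 makes BP succeed.

Parts (i) and (ii) extend to much wider matrices. The padding block has at least $m/4$ rows. By Lemma 3.2, it can be replaced by a block with as many as $2^{c'm}$ columns, for some $c'>0$, whose null vectors satisfy $\|\eta\|_\infty\le\|\eta\|_1/q$. Every iterate still vanishes on that block. The proof in Subsection 4.5 applies after the mass on the block is added to $R$.

# 6 Concluding Remarks

Within the framework of Section 2, a simple thresholding rule already attains the optimal order of measurements for uniform recovery of geometrically decaying signals. The ability to remove indices, which [1] emphasizes, enlarges the set of recoverable instances. It also allows ISD to carry out arbitrary space-bounded computations. By Corollary 5.1(iii), no condition checkable in NP or coNP characterizes its success unless NP = PSPACE.

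The iteration bound concerns constructed matrices and exact solutions, so it is consistent with the fast convergence observed in [1] on random instances. Neither lower bound covers rules that add an index at which the current solution vanishes, as model-based rules might. For the class of all $k$-sparse signals, we leave open where the measurement requirement lies between the orders $k\log n/\log k$ and $k\log(en/k)$.
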